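# ON THE LENGTH OF RELAXED PROJECTION TRAJECTORIES FOR THE SFPMOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two weakly convergent relaxed projection methods of Xue and Cui for the consistent split feasibility problem with multiple output sets (SFPMOS) have square-summable steps. We determine how far the exponent 2 can be lowered when each convex functional defining a constraint takes a negative value and has a gradient that is $\nu$-Hölder continuous on bounded sets. For the fixed stepsize in finite dimensions, the optimal exponent is $\max\{1,2(1-\nu)\}$. Thus all trajectories have finite length if $\nu\ge 1/2$, while for each $\nu<1/2$ infinite length occurs with two constraints in $\mathbb R^3$. The upper bound for $\nu<1/2$ also holds in Hilbert spaces. No constraint qualification linking the constraints is assumed. For the variable stepsize, the exponent 2 cannot be lowered even for $C^\infty$ functionals in the plane.

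**Keywords.** Finite length; Hölder gradient; Multiple output sets; Relaxed projection; Split feasibility problem.

## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [7] asks for a point of a closed convex set $C$ whose image under a bounded linear operator $A$ lies in a closed convex set $Q$. Byrne's CQ algorithm [6] solves it using the projections onto $C$ and $Q$. When these are level sets of convex functionals, the projections are usually expensive. Following Fukushima [10], Yang [17] therefore replaced the sets by half-spaces obtained by linearizing the functionals.

Reich, Truong and Mai [14] studied the problem with multiple output sets (SFPMOS). For level sets, it consists in finding a point of

$$\Omega=\{x\in H_0: q_i(A_ix)\le 0,\ i=0,1,\dots,N\}.\tag{1.1}$$

Here the $H_i$ are real Hilbert spaces, the $A_i:H_0\to H_i$ are bounded linear operators with $A_0=I$, and the $q_i:H_i\to\mathbb R$ are continuous and convex. Xue and Cui [16] proposed the relaxed projection method

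$$x_{n+1}=x_n-\tau\sum_{i=0}^N A_i^*(I-P_{Q_n^i})A_ix_n,\tag{1.2}$$

where $Q_n^i=\{y: q_i(A_ix_n)\le\langle\zeta_n^i,A_ix_n-y\rangle\}$ and $\zeta_n^i\in\partial q_i(A_ix_n)$. For consistent problems with subdifferentials bounded on bounded sets, they proved weak convergence when $0<\tau\sum_i\|A_i\|^2<2$. They did the same for a variable stepsize that needs no operator norms. In both cases their estimates give

$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|^p<\infty\tag{1.3}$$

with $p=2$. We ask for the smallest exponent in (1.3). The value $p=1$ means that the trajectory has finite length.

Much is known about this question for gradient methods and exact projections. Bounded steepest descent curves of convex functions in Euclidean space have finite length [8, 13]. So do the iterates of the gradient method for a convex function with a minimizer and an $L$-Lipschitz gradient when $\tau\le1/L$, because they are self-contracted [5, 12]. Finite length also follows for descent methods under a Kurdyka–Łojasiewicz inequality [1], and from the regularity conditions that give linear convergence [3]. Güntürk and Thao [11] proved (1.3) for all $p>0$ for products of projections onto innately regular subspaces. Bauschke and Tung [4] extended this to polyhedral cones and showed that it fails for general convex sets.

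These results do not cover (1.2). Its iteration map need not be a gradient step, or even Lipschitz continuous, and the constraints may touch to infinite order. We study it under the following condition, where $0<\nu\le1$.

**Condition $(\mathrm C_\nu)$.** Each $q_i$ is Fréchet differentiable, $\nabla q_i$ is $\nu$-Hölder continuous on bounded sets, and $\inf q_i<0$.

The last requirement concerns each functional separately, so the system need not have a strictly feasible point.

Our main result is that, for consistent finite-dimensional problems satisfying $(\mathrm C_\nu)$, the smallest exponent guaranteed for (1.2) is

$$p(\nu)=\max\{1,\,2(1-\nu)\}.$$

Section 3 proves the upper bound, which for $\nu<1/2$ holds in all Hilbert spaces. Section 4 gives a matching example in $\mathbb R^3$. It also shows that finite length can fail for Lipschitz gradients if we drop either finite dimensionality or the requirement $\inf q_i<0$. Section 5 shows that smoothness does not improve the exponent for the variable stepsize. In Section 6 we apply our argument to exact projections and to the gradient method, obtaining finite length in finite dimensions for the whole range $0<\tau<2/L$. The anchored variants in [16] are not considered.

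## 2. Preliminaries

Throughout, $\Omega\ne\emptyset$. For a sequence $\{x_n\}$ we write

$$d_n=x_{n+1}-x_n,\qquad \ell_n=\|d_n\|.$$

A *dyadic* number is one of $1,2,4,\dots$. The letters $c$ and $C$ in estimates denote positive constants that may change from line to line. They may depend on the problem, the stepsize and the initial point, but not on iteration indices.

Put $L=\|\sum_iA_i^*A_i\|$. Then $L\le\sum_i\|A_i\|^2$, and $L$ is the squared norm of $x\mapsto(A_ix)_i$. Hence

$$\Big\|\sum_iA_i^*y_i\Big\|^2\le L\sum_i\|y_i\|^2.\tag{2.1}$$

For differentiable $q_i$, define

$$r_i(y)=\frac{q_i(y)}{\|\nabla q_i(y)\|^2}\nabla q_i(y)\quad\text{if }q_i(y)>0,\qquad r_i(y)=0\quad\text{otherwise}.$$

Then $(I-P_{Q^i_n})A_ix_n=r_i(A_ix_n)$. Convexity gives

$$\langle r_i(A_ix),A_ix-A_iz\rangle\ge\|r_i(A_ix)\|^2\qquad(x\in H_0,\ z\in\Omega).\tag{2.2}$$

The first lemma is standard. We include a proof because the Hölder condition is assumed only on bounded sets.

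**Lemma 2.1.** *Let $q$ be convex and differentiable, with $\nabla q$ being $\nu$-Hölder on bounded sets. For every ball $B$ there is $c>0$ such that*

$$q(y')-q(y)-\langle\nabla q(y),y'-y\rangle\ge c\|\nabla q(y')-\nabla q(y)\|^{1+1/\nu}\qquad(y,y'\in B).$$

*Proof.* Let $M$ bound both $\|\nabla q\|$ and the Hölder constant of $\nabla q$ on the closed 1-neighbourhood of $B$. Write $\nabla q(y')-\nabla q(y)=\delta e$ with $\delta\ge0$ and $\|e\|=1$. Put $s=(\delta/(2M))^{1/\nu}\le1$. Then

$$q(y)+\langle\nabla q(y),y'-se-y\rangle\le q(y'-se)\le q(y')-s\langle\nabla q(y'),e\rangle+Ms^{1+\nu}.$$

The quantity to be estimated is therefore at least $s\delta-Ms^{1+\nu}=s\delta/2$. □

We use the following theorem of Stepanov and Teplitskaya on self-contracted sequences.

**Lemma 2.2.** [15] *Every finite-dimensional normed space has a constant $\Gamma$ with the following property. If $y_0,\dots,y_J$ satisfy $\|y_j-y_l\|\le\|y_k-y_l\|$ whenever $k\le j\le l$, then*

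$$\sum_{k<J}\|y_{k+1}-y_k\|\le\Gamma\operatorname{diam}\{y_0,\dots,y_J\}.$$

Since the norm is arbitrary, errors can be absorbed in an extra coordinate.

**Lemma 2.3.** *Every finite-dimensional Hilbert space $H$ has a constant $\Gamma\ge1$ with the following property. If $y_0,\dots,y_J\in H$ and $\varepsilon_1,\dots,\varepsilon_{J-1}\ge0$ satisfy $\|y_j-y_l\|\le\|y_k-y_l\|+\varepsilon_j$ whenever $k<j<l$, then*

$$\sum_{k<J}\|y_{k+1}-y_k\|\le\Gamma\Big(\operatorname{diam}\{y_0,\dots,y_J\}+\sum_{0<j<J}\varepsilon_j\Big).$$

*Proof.* Put $s_k=\sum_{k<j<J}\varepsilon_j$. For $k<j<l$ we have $s_k-s_l\ge s_j-s_l+\varepsilon_j$. Thus Lemma 2.2 applies to the points $(y_k,s_k)$ of $H\times\mathbb R$ with the norm $\|y\|+|s|$. □

## 3. Fixed Stepsizes

In the above notation, method (1.2) reads as follows.

**Algorithm 3.1.** Take $x_0\in H_0$ and $0<\tau<2/L$, and set

$$x_{n+1}=x_n-\tau\sum_{i=0}^NA_i^*r_i(A_ix_n).$$

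This range of stepsizes contains the one in [16]. As in that paper, (2.1) and (2.2) give

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\tau(2-\tau L)\sum_i\|r_i(A_ix_n)\|^2\qquad(z\in\Omega).\tag{3.1}$$

In particular, $\{x_n\}$ is bounded. With $q_i^+=\max\{q_i,0\}$, we measure infeasibility by

$$t_n=\Big(\sum_i q_i^+(A_ix_n)^2\Big)^{1/2}.$$

In place of a decreasing objective function, we use two inequalities between iterates. The second is modelled on angle-boundedness of monotone operators [2].

**Definition 3.2.** A sequence $\{x_n\}$ is *sectorial with errors* $e_n\ge0$ if there are a constant $C_0$ and numbers $D_{m,k}=D_{k,m}\ge0$, with $D_{m,m}=0$, such that for all $m,k,l$,

$$\|x_{m+1}-x_{k+1}\|^2+D_{m,k}\le\|x_m-x_k\|^2+C_0e_k,\tag{3.2}$$

$$|\langle d_m-d_k,x_m-x_l\rangle|\le C_0(D_{m,k}+D_{k,l}+D_{m,l}+e_k).\tag{3.3}$$

The next lemma trades Hölder continuity for an additive error, an idea familiar from [9]. Here the error is a power of the infeasibility.

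**Lemma 3.3.** *Assume $(\mathrm C_\nu)$ with $0<\nu\le1/2$, and put $\gamma=2/(1-\nu)$. The sequence of Algorithm 3.1 is sectorial with errors $e_n=t_n^\gamma$, and the $D_{m,k}$ can be chosen so that*

$$(t_m-t_k)^2\le CD_{m,k}.\tag{3.4}$$

*Moreover, $\sum_nt_n^2<\infty$, and for all $n\ge0$, $g\ge1$ and $z\in\Omega$,*

$$t_n^2\le C\ell_n\|x_n-z\|,\tag{3.5}$$

$$\|x_{n+g}-x_n\|^2+\sum_{m=n}^{n+g-1}t_m^2\le Cg\,t_n^2.\tag{3.6}$$

*Proof.* First fix $i$, omit it from the notation, and let $B$ be a ball containing all the points $A_ix_n$. Choose $\bar y$ with $q(\bar y)<0$. If $q(y)\ge0$, then $-q(\bar y)\le\|\nabla q(y)\|\,\|y-\bar y\|$. So there is $\mu>0$ with $\|\nabla q\|\ge\mu$ on $B\cap\{q\ge0\}$. For $y\in B$, put

$$a=q^+(y),\qquad \zeta=\nabla q(y),\qquad w=\max\{\mu,\|\zeta\|\}^{-2}.$$

Then $r:=r(y)=wa\zeta$, $\|r\|^2=wa^2$, and $c\le w\le C$. Both $w$ and $w\zeta$ are Lipschitz functions of $\zeta$. Primes denote the same quantities at $y',y''\in B$, and $\delta=\|\zeta-\zeta'\|$. Define

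$$b(y,y')=a\big(a'-a-\langle\zeta,y'-y\rangle\big),\qquad \Delta(y,y')=b(y,y')+b(y',y)+(a-a')^2.$$

If $a>0$, then $a=q(y)$, while always $a'\ge q(y')$. Hence Lemma 2.1 gives $b(y,y')\ge ca\delta^{1+1/\nu}$, which is trivially true if $a=0$. By definition,

$$\langle r,y-y'\rangle=w\,b(y,y')+wa(a-a').\tag{3.7}$$

For $\varepsilon>0$, separate the cases $a'\le\varepsilon\delta^{1/\nu-1}$ and $a'>\varepsilon\delta^{1/\nu-1}$. This gives

$$(a'\delta)^2\le\varepsilon a'\delta^{1+1/\nu}+\varepsilon^{-2\nu/(1-\nu)}(a')^\gamma.$$

After rescaling $\varepsilon$, we obtain, for every $\varepsilon>0$,

$$(a'\delta)^2\le\varepsilon\Delta(y,y')+C_\varepsilon(a')^\gamma.\tag{3.8}$$

Put $X=\sqrt w\,|a-a'|$, $Y=a'\delta$ and $\theta=\tau L/2<1$. Since $r-r'=(a-a')w\zeta+a'(w\zeta-w'\zeta')$ and $\|w\zeta\|\le\sqrt w$, we have $\|r-r'\|\le X+CY$. By (3.7),

$$\begin{aligned}\langle r-r',y-y'\rangle&=w\,b(y,y')+w'b(y',y)+(wa-w'a')(a-a')\\&\ge w\,b(y,y')+w'b(y',y)+X^2-CXY.\end{aligned}$$

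Young's inequality, followed by (3.8) with $\varepsilon$ small, now yields

$$\begin{aligned}\langle r-r',y-y'\rangle-\theta\|r-r'\|^2&\ge w\,b(y,y')+w'b(y',y)+\tfrac{1-\theta}2X^2-CY^2\\&\ge c\Delta(y,y')-C(a')^\gamma.\end{aligned}\tag{3.9}$$

Three applications of (3.7) also give

$$\langle r-r',y-y''\rangle=w\,b(y,y'')-w'b(y',y'')+w'b(y',y)+(wa-w'a')(a-a'').$$

Since $|wa-w'a'|\le C(|a-a'|+a'\delta)$, it follows from (3.8) that

$$|\langle r-r',y-y''\rangle|\le C\big(\Delta(y,y')+\Delta(y',y'')+\Delta(y,y'')+(a')^\gamma\big).\tag{3.10}$$

Now restore the index $i$, and take $y=A_ix_m$, $y'=A_ix_k$ and $y''=A_ix_l$. By (2.1),

$$\|x_{m+1}-x_{k+1}\|^2\le\|x_m-x_k\|^2-2\tau\sum_i\big(\langle r_i-r_i',A_ix_m-A_ix_k\rangle-\theta\|r_i-r_i'\|^2\big).$$

Set $D_{m,k}=c\sum_i\Delta_i(A_ix_m,A_ix_k)$ with $c$ small, and note that $\sum_i(a_i')^\gamma\le t_k^\gamma$. Then (3.9) gives (3.2), and (3.10) gives (3.3). Estimate (3.4) holds because $(t_m-t_k)^2\le\sum_i(a_i-a_i')^2$.

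Next, $\sum_i\|r_i(A_ix_n)\|^2\ge ct_n^2$, so (3.1) gives $\sum_nt_n^2<\infty$. By (2.2) we have $\langle-d_n,x_n-z\rangle\ge ct_n^2$, which implies (3.5).

Finally, (2.1) and (3.7) give

$$\begin{aligned}\|x_{m+1}-x_k\|^2&\le\|x_m-x_k\|^2-2\tau\sum_iw_i\big((1-\theta)a_i^2-a_ia_i'\big)\\&\le\|x_m-x_k\|^2-ct_m^2+Ct_k^2.\end{aligned}$$

Taking $k=n$ and summing over $n\le m<n+g$ proves (3.6). □

The following lemma bounds the individual steps by displacements over long time intervals. As in Marchaud's inequality in approximation theory, second differences are used to pass from one scale to the next.

**Lemma 3.4.** *Let $\{x_n\}$ be sectorial with errors $e_n$. Fix integers $n\ge0$ and $K\ge1$, and put*

$$E=\sum_{m=n}^{n+K-1}\ell_m^2,\qquad S=\sum_{m=n}^{n+K-1}e_m,\qquad R(g)=\max_{0\le j\le g}\|x_{n+j}-x_n\|.$$

*There is a constant $C$, depending only on $C_0$, such that for $1\le g\le K$,*

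$$\max_{n\le m\le n+K-g}\|x_{m+g}-x_m\|^2+\sum_{m=n}^{n+K-g}D_{m,m+g}\le C\big(R(g)^2+S\big),\tag{3.11}$$

*and for every dyadic $h\le K$,*

$$E\le\frac{4KR(K)^2}{h^2}+C\sum_{g\le h,\ g\text{ dyadic}}\frac{R(g)^2}{g}+CS.\tag{3.12}$$

*Proof.* We may assume $n=0$. Telescoping (3.2) along the pairs $(m+g,m)$ gives (3.11).

Let $2g\le K$ and $0\le m\le K-2g$. Put

$$v_m=x_{m+2g}-2x_{m+g}+x_m=\sum_{j=0}^{g-1}(d_{m+j+g}-d_{m+j}).$$

For each $j$ we also have

$$v_m=(x_{m+2g}-x_{m+j})-2(x_{m+g}-x_{m+j})+(x_m-x_{m+j}).$$

Therefore

$$\|v_m\|^2\le2\sum_{j=0}^{g-1}\ \sum_{\alpha\in\{0,g,2g\}}|\langle d_{m+j}-d_{m+j+g},\,x_{m+j}-x_{m+\alpha}\rangle|.$$

Apply (3.3), and sum over $m$ with $j$ and $\alpha$ fixed. The errors $e_{m+j+g}$ sum to at most $S$. Each of the three sums of $D$-terms runs over distinct pairs in $[0,K]$ with a fixed difference of at most $2g$, so (3.11) applies to it. Summing over $j$ and $\alpha$, we obtain

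$$\sum_{m=0}^{K-2g}\|v_m\|^2\le Cg\big(R(2g)^2+S\big).\tag{3.13}$$

Define $E_g=g^{-2}\sum_{m=0}^{K-g}\|x_{m+g}-x_m\|^2$. Sum the parallelogram identity

$$2\|x_{m+g}-x_m\|^2+2\|x_{m+2g}-x_{m+g}\|^2=\|x_{m+2g}-x_m\|^2+\|v_m\|^2$$

over $0\le m\le K-2g$. Each of the two sums on the left omits $g$ of the terms of $g^2E_g$, and these terms are bounded by (3.11). Together with (3.13), this gives

$$E_g\le E_{2g}+\frac Cg\big(R(2g)^2+S\big).$$

Add these inequalities over dyadic $g<h$. Since $E_1=E$ and $E_h\le4KR(K)^2/h^2$, we get (3.12). □

**Theorem 3.5.** *Assume $(\mathrm C_\nu)$ with $0<\nu<1/2$. In arbitrary real Hilbert spaces, the sequence of Algorithm 3.1 satisfies*

$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|^{2(1-\nu)}<\infty.$$

*Proof.* Put $\gamma=2/(1-\nu)\in(2,4)$ and $p=4/\gamma=2(1-\nu)\in(1,2)$. We use Lemma 3.4 with $e_m=t_m^\gamma$. By (3.6), $R(g)^2\le Cg\,t_n^2$.

We first show that, for all large $n$ and all dyadic $K$,

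$$S=\sum_{m=n}^{n+K-1}t_m^\gamma\le CKt_n^\gamma.\tag{3.14}$$

For dyadic $g\le K$, split $\{n,\dots,n+K-1\}$ into consecutive blocks of length $g$. Let $f_g$ be the function equal on each block to the mean of $t_m$ over that block. Write $\|\cdot\|_\gamma$ for the $\ell^\gamma$ norm on these $K$ indices. Then $\|f_1\|_\gamma=S^{1/\gamma}$, and (3.6) gives $\|f_K\|_\gamma\le CK^{1/\gamma}t_n$.

For a block $I$ of length $2g$, let $Z_I$ be the sum of $(t_{m+g}-t_m)^2$ over its first half. The Cauchy–Schwarz inequality gives $|f_g-f_{2g}|\le(Z_I/(4g))^{1/2}$ on $I$. Using $\gamma\ge2$, and then (3.4) and (3.11), we find

$$\|f_g-f_{2g}\|_\gamma\le g^{1/\gamma-1/2}\Big(\sum_IZ_I\Big)^{1/2}\le Cg^{1/\gamma}t_n+Cg^{1/\gamma-1/2}S^{1/2}.$$

Summation over dyadic $g<K$ yields

$$S^{1/\gamma}\le CK^{1/\gamma}t_n+CS^{1/2}.$$

Now $1/2>1/\gamma$, and $S\le\sum_{m\ge n}t_m^\gamma\to0$ uniformly in $K$. For large $n$ the last term can thus be absorbed on the left, which proves (3.14).

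Taking $h=K$ in (3.12), we deduce that

$$E\le C(1+\log K)t_n^2+CKt_n^\gamma.$$

Let $u_j=\sum_{2^{j-1}\le m<2^j}t_m^2$, so that $\sum_ju_j<\infty$. For large $j$, choose $n\in[2^{j-1},2^j)$ with $t_n^2\le2^{1-j}u_j$, and take $K=2^{j+1}$. Then

$$\sum_{2^j\le m<2^{j+1}}\ell_m^2\le C\big(j2^{-j}+2^{j(1-\gamma/2)}u_j^{\gamma/2}\big).$$

By Hölder's inequality and $p\gamma=4$,

$$\sum_{2^j\le m<2^{j+1}}\ell_m^p\le2^{j(1-p/2)}\Big(\sum_{2^j\le m<2^{j+1}}\ell_m^2\Big)^{p/2}\le C\big(j2^{j(1-p)}+u_j\big).$$

The right side is summable because $p>1$. □

The exponent $p=1$ needs a geometric argument. We sample the sequence whenever the step length first reaches a new power of $1/2$. The samples then split into finitely many almost self-contracted sequences.

**Lemma 3.6.** *Let $\{x_n\}$ be a bounded sequence in a finite-dimensional Hilbert space, with $\ell_n\to0$. Suppose that it is sectorial with errors $e_n\le\eta_n\ell_n^2$, where $\eta_n\to0$. Then $\sum_n\ell_n<\infty$.*

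*Proof.* By discarding finitely many terms, we may assume that $\sup_n\eta_n$ is as small as we wish in terms of $C_0$. Then (3.2) gives $\|x_{m+1}-x_{k+1}\|\le\|x_m-x_k\|+\ell_k$, and so

$$\|x_{m+1}-x_k\|\le\|x_m-x_k\|+2\ell_k\qquad\text{for all }m,k.\tag{3.15}$$

In the notation of Lemma 3.4, it follows that $R(g)\le2g\ell_n$. In particular, the sequence is eventually constant if some $\ell_n$ vanishes. We therefore assume that all $\ell_n>0$.

The term $CS$ in (3.12) is now at most $E/2$. Hence there is $C_1\ge1$ with

$$E\le C_1\Big(\frac{KR(K)^2}{h^2}+h\ell_n^2\Big)\tag{3.16}$$

for all $n$, $K$ and dyadic $h\le K$. After enlarging $C_1$, this holds for every real $h\in(0,K]$. Indeed, for $h\ge1$ we round down to a dyadic number, and for $h<1$ we use $E\le4KR(K)^2$.

For $k\ge0$, let $n_k$ be the first index with $\ell_{n_k}\le2^{-k}$. These indices are nondecreasing and tend to infinity. Put

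$$y_k=x_{n_k},\qquad\sigma_k=2^{-k}(n_{k+1}-n_k).$$

We claim that, for some $\kappa>0$ and all $k$,

$$\sum_{n_k\le m<n_{k+1}}\ell_m\le C\sigma_k,\qquad\max_{n_k\le m\le n_{k+1}}\|x_m-y_k\|\ge\kappa\sigma_k.\tag{3.17}$$

This is trivial if $\sigma_k=0$. Otherwise apply (3.16) with $n=n_k$ and $K=n_{k+1}-n_k$. The choice $h=K$ gives $E\le5C_1K4^{-k}$, and the first estimate follows by the Cauchy–Schwarz inequality. On the other hand, every step in this interval is longer than $2^{-k-1}$. So the choice $h=K/(8C_1)$ gives

$$\tfrac14K4^{-k}\le E\le\frac{64C_1^3R(K)^2}{K}+\tfrac18K4^{-k}.$$

This proves the second estimate with $\kappa=(512C_1^3)^{-1/2}$.

It remains to show that $\sum_k\sigma_k<\infty$. Let $\Gamma\ge1$ be as in Lemma 2.3, and fix an integer $P\ge1$ with $2^{1-P}\le\kappa/(8\Gamma)$. For $n_k\le m\le n_{k+1}$, inequality (3.15) gives

$$\|x_m-y_{k+P}\|\le\|y_k-y_{k+P}\|+2^{1-P}\sigma_k.$$

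By (3.17), $\kappa\sigma_k\le2\|y_k-y_{k+P}\|+2^{1-P}\sigma_k$. Thus

$$\sigma_k\le\frac4\kappa\|y_k-y_{k+P}\|.\tag{3.18}$$

If $k<j$ and $l\ge j+P$, then (3.15) also gives

$$\|y_j-y_l\|\le\|y_k-y_l\|+2^{1-l}(n_j-n_k)\le\|y_k-y_l\|+\varepsilon_j,$$

where

$$\varepsilon_j=2^{1-P-j}(n_j-n_0)=2^{1-P}\sum_{i<j}2^{i-j}\sigma_i.$$

Fix $J$, and note that $\sum_{j\le J}\varepsilon_j\le2^{1-P}\sum_{i\le J}\sigma_i$. Split $y_0,\dots,y_{J+P}$ into $P$ sequences according to the index modulo $P$, and apply Lemma 2.3 to each. The interior terms of these sequences have indices at most $J$. With $\varrho=\operatorname{diam}\{x_n:n\ge0\}$, estimate (3.18) now gives

$$\sum_{k\le J}\sigma_k\le\frac{4\Gamma}\kappa\Big(P\varrho+2^{1-P}\sum_{k\le J}\sigma_k\Big)\le\frac{4\Gamma P\varrho}\kappa+\frac12\sum_{k\le J}\sigma_k.$$

Hence $\sum_k\sigma_k\le8\Gamma P\varrho/\kappa$, and (3.17) completes the proof. □

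**Theorem 3.7.** *Assume $(\mathrm C_{1/2})$, and let $H_0$ be finite-dimensional. Then the sequence of Algorithm 3.1 has finite length:*

$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|<\infty.$$

*Proof.* By Lemma 3.3, $t_n\to0$, so the bounded sequence $\{x_n\}$ has a cluster point $z\in\Omega$. By (3.1), $x_n\to z$. For $\nu=1/2$, the errors in Lemma 3.3 are $e_n=t_n^4$, and (3.5) gives

$$e_n\le C\|x_n-z\|^2\ell_n^2.$$

Lemma 3.6 applies. □

**Remark 3.8.** Condition $(\mathrm C_\nu)$ implies $(\mathrm C_{\nu'})$ for $0<\nu'<\nu$. Thus Theorem 3.7 covers all $\nu\ge1/2$. For such $\nu$, Theorem 3.5 gives (1.3) for every $p>1$ in infinite dimensions.

## 4. Lower Bounds

In all examples of this section and the next, $N=1$, $H_1=H_0$ and $A_1=I$. Then $L=\sum_i\|A_i\|^2=2$, so the admissible fixed stepsizes are $0<\tau<1$. A superscript $+$ on a coordinate denotes its value at the next iterate.

Fix a convex $C^\infty$ function $\phi:\mathbb R\to[0,\infty)$ with $\phi(u)=0$ for $u\le0$ and $\phi(u)=e^{-1/u}$ for $0<u\le1/4$. Such a function exists because $e^{-1/u}$ has a positive second derivative on $(0,1/2)$. We shall meet updates satisfying

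$$c\,\phi(u)\phi'(u)\le u-u^+\le C\phi(u)\phi'(u).\tag{4.1}$$

**Lemma 4.1.** *Under (4.1), $0<u^+<u$ for small $u>0$, and $\phi(u^+)/\phi(u)\to1$ as $u\downarrow0$. If $u_0>0$ is small and every step of $\{u_n\}$ satisfies (4.1), then*

$$\sum_n\phi(u_n)^\alpha=\infty\qquad(0<\alpha<2).$$

*Proof.* Since $\phi\phi'=\phi^2/u^2=o(u^2)$, we have $u^+>0$ and $1/u^+-1/u\to0$. This proves the first assertion.

The lower bound in (4.1) forces $u_n\downarrow0$, so $\sum_n(1-u_{n+1}/u_n)=\infty$. By the upper bound,

$$1-u_{n+1}/u_n\le C\phi(u_n)^2/u_n^3\le C_\alpha\phi(u_n)^\alpha.$$

The second assertion follows. □

**Theorem 4.2.** *Let $0<\nu\le1$ and $0<\tau<1$. On $\mathbb R^3$, define*

$$q_0(u,v,s)=\phi(u)+\frac{|v|^{1+\nu}}{1+\nu}-s,\qquad q_1(u,v,s)=\phi(u)+\frac{|v|^{1+\nu}}{1+\nu}+s.$$

*This problem is consistent and satisfies $(\mathrm C_\nu)$. There is an initial point for which Algorithm 3.1 has*

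$$\sum_n\|x_{n+1}-x_n\|^p=\infty\qquad\text{for all }0<p<\max\{1,2(1-\nu)\}.$$

*If $\nu<1$, the set of such initial points has nonempty interior.*

*Proof.* The origin is a solution, and $(\mathrm C_\nu)$ is immediate. Put $f=\phi(u)+|v|^{1+\nu}/(1+\nu)$ and $w=(1+\phi'(u)^2+|v|^{2\nu})^{-1}$. If $|s|\le\phi(u)$, both functionals are nonnegative, and the update is

$$u^+=u-2\tau wf\phi'(u),\qquad v^+=v-2\tau wf|v|^\nu\operatorname{sgn}v,\qquad s^+=(1-2\tau w)s.$$

Suppose first that $\nu<1$. The map $\psi(\xi)=\xi^\nu-\xi$ fixes $\xi_*=2^{-1/(1-\nu)}$, and $|\psi'(\xi_*)|=|2\nu-1|<1$. So some compact interval $I\subset(0,1)$ around $\xi_*$ is mapped into its own interior. Set

$$\xi=\frac{|v|}{(2\tau\phi(u))^{1/(1-\nu)}},\qquad U=\{(u,v,s):0<u\le u_*,\ \xi\in I,\ |s|\le\phi(u)\}.$$

Uniformly on $U$ as $u\downarrow0$, we have $w\to1$ and $f/\phi(u)\to1$. Thus (4.1) holds, and Lemma 4.1 gives

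$$\xi^+=\psi(\xi)+o(1),\qquad\frac{|s^+|}{\phi(u^+)}\le|1-2\tau|+o(1).$$

For small $u_*$, the set $U$ is therefore invariant. It has nonempty interior, and every trajectory in it satisfies

$$\ell_n\ge|v_{n+1}-v_n|\ge c\,\phi(u_n)^{1/(1-\nu)},\qquad\ell_n\ge u_n-u_{n+1}\ge c\,\phi(u_n)^2.\tag{4.2}$$

By Lemma 4.1, the first bound gives divergence for $p<2(1-\nu)$, and the second gives divergence for $p<1$.

If $\nu=1$, start at $(u_0,0,0)$ with $u_0>0$ small. The trajectory stays on the first axis, where (4.1) and the second bound in (4.2) still hold. □

Theorems 3.5, 3.7 and 4.2 together prove the formula for $p(\nu)$ stated in the introduction.

**Remark 4.3.** Semialgebraic data do not prevent infinite length. Take $\nu=1/3$ and replace $\phi$ by $u^4$, so that the functionals are $u^4+\frac34|v|^{4/3}\pm s$. We still have $u^+>0$ and $\phi(u^+)/\phi(u)\to1$, so the invariance argument is unchanged. Now $u_n\downarrow0$ and $1-u_{n+1}/u_n\le Cu_n^6$, whence $\sum_nu_n^6=\infty$. The first bound in (4.2) reads $\ell_n\ge cu_n^6$, so the length is infinite.

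The next example shows that, without the requirement $\inf q_i<0$, Lipschitz gradients give no exponent below 2.

**Example 4.4.** Fix $0<\tau<1$. On $\mathbb R^2$, let $q_0=q_1=f^2$, where

$$f(u,v)=\phi(u)+\sqrt{v^2+\varepsilon^2\phi(u)^2}$$

and $\varepsilon>0$ is chosen below. The function $f$ is convex and nonnegative, so $f^2$ is convex, with minimum value 0. The function $(a,v)\mapsto(a+\sqrt{v^2+\varepsilon^2a^2})^2$ is positively homogeneous of degree 2 and smooth away from the origin. Hence $\nabla q_i$ is Lipschitz on bounded sets.

The update is $x^+=x-\tau f\nabla f/\|\nabla f\|^2$. Put

$$\xi=\frac{|v|}{\phi(u)},\qquad\chi=\sqrt{\xi^2+\varepsilon^2},\qquad\psi_\varepsilon(\xi)=\frac{\tau(1+\chi)\chi}\xi-\xi.$$

The map $\psi_0(\xi)=\tau-(1-\tau)\xi$ is a contraction with fixed point $\tau/(2-\tau)$. We can thus choose a compact interval $I\subset(0,\infty)$ and a small $\varepsilon>0$ such that $\psi_\varepsilon$ maps $I$ into its interior.

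For $\xi\in I$, we have $f=(1+\chi)\phi$, $|\partial_vf|=\xi/\chi$ and $\partial_uf=(1+\varepsilon^2/\chi)\phi'$. So, uniformly as $u\downarrow0$, (4.1) holds and

$$\xi^+=\psi_\varepsilon(\xi)+o(1),\qquad|v^+-v|\ge c\,\phi(u).$$

The region $\{0<u\le u_*,\ \xi\in I\}$ is invariant for small $u_*$. By Lemma 4.1, its trajectories have $\sum_n\ell_n^p=\infty$ for every $0<p<2$.

Finite dimensionality cannot be dropped from Theorem 3.7 either. We use the familiar device of a quadratic with widely separated eigenvalues; compare [12].

**Example 4.5.** On $\ell^2\times\mathbb R$, let $q_0=f(u)-s$ and $q_1=f(u)+s$, where $f(u)=\frac12\sum_{k\ge1}4^{-k}u(k)^2$. Condition $(\mathrm C_1)$ holds. Take any $0<\tau<1$, and start at $s_0=0$ and $u_0(k)=1/(2k)$. Then $s_n=0$ and

$$u_{n+1}(k)=(1-4^{-k}\lambda_n)u_n(k),\qquad\lambda_n=\frac{2\tau f(u_n)}{1+\|\nabla f(u_n)\|^2}\in(0,1].$$

We have $\sum_n\lambda_n=\infty$. Otherwise $u_n(1)$ would have a positive limit, and $\lambda_n$ would be bounded away from zero.

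Let $m_k$ be the first index with $\sum_{n<m_k}\lambda_n\ge4^k$. For $k\ge1$ we have $\sum_{n<m_{k-1}}\lambda_n\le4^{k-1}+1\le4^k/2$. Hence

$$u_{m_{k-1}}(k)\ge\tfrac12u_0(k),\qquad u_{m_k}(k)\le e^{-1}u_0(k).$$

Thus $\|x_{m_k}-x_{m_{k-1}}\|\ge(\frac12-\frac1e)/(2k)$, and the length is infinite.

## 5. Variable Stepsizes

We turn to the norm-free method [16, Algorithm 4.1].

**Algorithm 5.1.** Take $x_0\in H_0$. Stop if $\sum_iA_i^*r_i(A_ix_n)=0$. Otherwise set

$$x_{n+1}=x_n-\tau_n\sum_iA_i^*r_i(A_ix_n),\qquad\tau_n=\frac{\sum_i\|r_i(A_ix_n)\|^2}{\|\sum_iA_i^*r_i(A_ix_n)\|^2}.$$

By (2.2), $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\ell_n^2$ for $z\in\Omega$, so (1.3) holds with $p=2$. This is optimal even for smooth data.

**Theorem 5.2.** *On $\mathbb R^2$, let $q_0(u,s)=\phi(u)-s$ and $q_1(u,s)=\phi(u)+s$. This problem is consistent, has $C^\infty$ data, and satisfies $(\mathrm C_1)$. For a nonempty open set of initial points, Algorithm 5.1 never stops and*

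$$\sum_n\|x_{n+1}-x_n\|^p=\infty\qquad\text{for all }0<p<2.$$

*Proof.* The assertions about the data are immediate. Consider

$$U=\{(u,s):0<u\le u_*,\ \tfrac12\le|s|/\phi(u)\le3\}.$$

By symmetry, it suffices to compute the update when $s=\xi\phi(u)$ with $\xi\in[1/2,3]$. The positive parts of the functionals are $a_0=\max\{1-\xi,0\}\phi(u)$ and $a_1=(1+\xi)\phi(u)$. In particular, $a_1-a_0\ge\phi(u)$. The two gradients have equal norms, so the algorithm does not stop, and

$$x-x^+=\frac{a_0^2+a_1^2}{(a_0+a_1)^2\phi'(u)^2+(a_1-a_0)^2}\big((a_0+a_1)\phi'(u),\ a_1-a_0\big).$$

Uniformly on $U$ as $u\downarrow0$, the first coordinate satisfies (4.1). The second satisfies

$$s-s^+=\big(\xi+\max\{1,1/\xi\}+o(1)\big)\phi(u).$$

By Lemma 4.1, $|s^+|/\phi(u^+)=\max\{1,1/\xi\}+o(1)$, and the maximum lies in $[1,2]$. For small $u_*$, the set $U$ is thus invariant, and $\ell_n\ge\phi(u_n)$ along its trajectories. Lemma 4.1 completes the proof. □

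**Remark 5.3.** On the same problem, every trajectory of Algorithm 3.1 has finite length by Theorem 3.7.

## 6. An Application

Lemma 3.6 also applies to the gradient method. It extends the finite-length conclusion obtained in [5, 12] for $\tau\le1/L$ to all $\tau<2/L$.

**Corollary 6.1.** *Let $f$ be a convex function on a finite-dimensional Hilbert space, with a minimizer and an $L$-Lipschitz gradient. If $0<\tau<2/L$, then every sequence $x_{n+1}=x_n-\tau\nabla f(x_n)$ has finite length.*

*Proof.* Put $T=I-\tau\nabla f$ and $M(x,y)=\langle\nabla f(x)-\nabla f(y),x-y\rangle$. The Baillon–Haddad theorem [2] states that $\|\nabla f(x)-\nabla f(y)\|^2\le LM(x,y)$. Hence

$$\|Tx-Ty\|^2+\tau(2-\tau L)M(x,y)\le\|x-y\|^2.$$

Taking $y$ to be a minimizer shows that $\{x_n\}$ is bounded and $\ell_n\to0$. The same inequality gives (3.2) with $e_k=0$ and $D_{m,k}=\tau(2-\tau L)M(x_m,x_k)$.

The function $\beta(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ satisfies $0\le\beta\le M$ and

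$$\langle\nabla f(x)-\nabla f(y),x-z\rangle=\beta(z,x)-\beta(z,y)+\beta(x,y).$$

This gives (3.3), so Lemma 3.6 applies. □

**Corollary 6.2.** *Consider a consistent SFP with arbitrary closed convex sets $C$ and $Q$, and let $H_0$ be finite-dimensional. If $0<\tau<2/(1+\|A\|^2)$, then every sequence*

$$x_{n+1}=x_n-\tau\big[(I-P_C)x_n+A^*(I-P_Q)Ax_n\big]$$

*has finite length.*

*Proof.* Apply Corollary 6.1 to $f(x)=\frac12\operatorname{dist}(x,C)^2+\frac12\operatorname{dist}(Ax,Q)^2$. □

In particular, exact projections onto the two sets of Theorem 4.2 give finite length for every admissible stepsize. The infinite length found there for $\nu<1/2$ is caused by replacing the sets with half-spaces.

## References

[1] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods, Math. Program. 137 (2013) 91–129.

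[2] J.-B. Baillon, G. Haddad, Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones, Israel J. Math. 26 (1977) 137–150.

[3] H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996) 367–426.

[4] H.H. Bauschke, T.T. Tung, The Güntürk–Thao theorem revisited: polyhedral cones and limiting examples, arXiv:2601.07002 (2026).

[5] A. Böhm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, J. Convex Anal. 29 (2022) 119–128.

[6] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[7] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algor. 8 (1994) 221–239.

[8] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015) 1211–1239.

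[9] O. Devolder, F. Glineur, Y. Nesterov, First-order methods of smooth convex optimization with inexact oracle, Math. Program. 146 (2014) 37–75.

[10] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986) 58–70.

[11] C.S. Güntürk, N.T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516 (2019).

[12] C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, J. Mach. Learn. Res. 22 (2021), no. 68.

[13] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991) 211–227.

[14] S. Reich, M.T. Truong, T.N.H. Mai, The split feasibility problem with multiple output sets in Hilbert spaces, Optim. Lett. 14 (2020) 2335–2353.

[15] E. Stepanov, Y. Teplitskaya, Self-contracted curves have finite length, J. London Math. Soc. 96 (2017) 455–481.

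[16] L. Xue, H. Cui, On the relaxed projection method for the SFPMOS, J. Nonlinear Funct. Anal. 2023 (2023) 26.

[17] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Probl. 20 (2004) 1261–1266.
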